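# Parameter estimation for exponential sums from signs and rounded samples without dithering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a real sum of $2M$ complex exponentials. Of its $2N+1$ equispaced samples, only the signs, or the values rounded with step $\Delta$, are recorded. If rounding is treated as arbitrary bounded noise, the coefficient error does not decrease with $N$. We show that typical sums behave differently, although no dither is added.

Suppose that the frequencies are independent and uniform, the coefficients are independent Gaussians, $f$ has unit variance, and $\Delta\le1$. Let $M$ lie between a power of $\log N$ and $\sqrt N$ divided by a power of $\log N$. With probability tending to one, a windowed Fourier transform and $O(\log(N/\Delta))$ linear programs determine $M$, the coefficients with error $O(\Delta MN^{-1}\log^8N)$, and the frequencies with weighted error $O(\Delta MN^{-2}\log^8N)$. For signs, the same holds with $\Delta=1$, up to the unobservable scale of $f$. No estimator improves either bound by more than logarithmic factors.

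For fixed $M$, arbitrary amplitudes, and random frequencies and phases, we also prove that every sum of at most $2M$ exponentials with the observed signs attains, up to scale, the rates $N^{-1}$ and $N^{-2}$ in probability.

*Key words:* exponential sum, parameter estimation, roundoff error, one-bit quantization, consistent reconstruction, Vandermonde-type matrix.

*AMS Subject Classifications:* 94A12, 65T40, 42A61, 62F12.

## 1. Introduction

Put $J:=\{\pm1,\dots,\pm M\}$ and let

$$f(x):=\sum_{j\in J}\rho_j\,e^{i\omega_jx},\qquad \omega_{-j}=-\omega_j,\quad \rho_{-j}=\bar\rho_j\ne0, \tag{1.1}$$

with distinct $\omega_1,\dots,\omega_M\in(0,\pi)$. The task is to find $M$, the frequencies and the coefficients from $n:=2N+1$ samples $f(k)$, $|k|\le N$.

Potts and Tasche [1] treat this task for samples with errors bounded by $\varepsilon_1$. They name roundoff as an unavoidable source of such errors, and they observe that increasing $N$ regularizes the problem. Yet their bound for the coefficient error [1, Theorem 5.2] contains the term $\sqrt3\,\varepsilon_1$, which is independent of $N$. Some such term is necessary for arbitrary errors, because $\varepsilon_1\cos\omega_1k$ is an admissible error sequence. We ask how much additional samples help when the errors actually come from rounding, and whether one bit per sample is enough.

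The data are either

$$y_k=\operatorname{sgn}f(k)\qquad\text{or}\qquad y_k=\Delta\big(\lfloor f(k)/\Delta\rfloor+\tfrac12\big)\qquad(|k|\le N), \tag{1.2}$$

where $\operatorname{sgn}0:=1$. We speak of *sign data* and *rounded data*. Rounded data determine the signs. To compare an estimate $(\tilde\rho,\tilde\omega)$ with $f$, we list both sets of positive frequencies in increasing order and use

$$e(\rho):=\|\tilde\rho-\rho\|,\qquad e(\omega):=\Big(\sum_{j\in J}|\rho_j|^2(\tilde\omega_j-\omega_j)^2\Big)^{1/2},$$

where $\|\cdot\|$ is the Euclidean norm of $\mathbb C^J$. For sign data, $\rho$ and $\tilde\rho$ are normalized to length one in $e(\rho)$, and we set $\Delta:=1$.

In the *Gaussian model*, the frequencies $\omega_1,\dots,\omega_M$ are uniform on $(0,\pi)$, as in [1, Example 6.5], and $\rho_j=(a_j-ib_j)/(2\sqrt M)$ with standard normal $a_j,b_j$. All these variables are independent. Thus $f(x)$ has variance one. In this model we assume $0<\Delta\le1$.

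Write $\ell:=\log n$. Our main result, Theorem 4.3, concerns the Gaussian model with

$$\ell^{64}\le M\le\sqrt n\;\ell^{-16}. \tag{1.3}$$

It states that, with probability $1-O(1/\ell)$, an explicit algorithm finds $M$ and achieves

$$e(\rho)+N\,e(\omega)\le C\,\frac{\Delta M}{N}\,\ell^8. \tag{1.4}$$

By Theorem 6.1, both errors are optimal in $N$, $M$ and $\Delta$, up to logarithmic factors. Random frequencies have a separation distance $q$ of order $M^{-2}$. Hence the upper limit in (1.3) is, up to logarithms, the condition $N>\pi^2/q$ of [1]. Theorem 5.3 treats fixed $M$, with random frequencies and phases, and has no logarithmic loss.

Reconstruction that is consistent with all quantization cells was analyzed by Thao and Vetterli [2] for oversampled signals, and by Goyal, Vetterli and Thao [3] for frames. Errors of order $1/N$ are known for linear models with dither or independent uniform noise [4, 5]. Up to a logarithm, they are also known for the signs of independent Gaussian measurements [6].

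For unknown frequencies, the existing work includes the analysis of a single tone [7], recovery from quantized random projections [8], and dithered data with many snapshots [9]. Güntürk and Li [10] obtain high accuracy with a noise-shaping quantizer. They also show that plain rounding cannot guarantee an error below the order $\Delta/N$. We know of no earlier result that attains this order for several unknown frequencies from the plain data (1.2).

The difficulty is that all $n$ rounding errors are functions of only $3M$ parameters. The accuracy in (1.4) comes from about $M\ell^6$ samples that lie very close to a threshold. We must show that these samples, which $f$ itself selects, constrain every perturbation of $f$. We split the selection rule into a smooth part and an oscillating part. The first is handled by a Hermite expansion. The second is handled by Pisier's inequality for $p$-orthogonal sums [11], which needs no independence.

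Section 2 collects the probabilistic tools. As in [1], the method has two parts. Section 3 locates the frequencies, and Section 4 refines all parameters and proves (1.4). Section 5 deals with fixed $M$, and Section 6 contains the lower bounds.

## 2. Exponential sums with random parameters

In Sections 2–4 we use the Gaussian model, assume (1.3), and take $n$ sufficiently large. The letters $C,c$ denote positive absolute constants. Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform in all other quantities. An event is *likely* if its probability is at least $1-C/\ell$. Unspecified sums over $k$ run over $|k|\le N$. We set

$$m:=2\lceil\ell\rceil,\qquad B:=10\,\ell .$$

For given frequencies, $f(k)=\langle\mathbf a,\mathbf e_k\rangle$, where $\mathbf a\in\mathbb R^{2M}$ is standard Gaussian and

$$\langle\mathbf e_k,\mathbf e_{k'}\rangle=r(k-k'),\qquad r(k):=\frac1M\sum_{j=1}^M\cos k\omega_j .$$

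Let $N_1:=\sqrt{N(N+1)/3}$ and $t_k:=k/N_1$. Then $\sum t_k=0$, $\sum t_k^2=n$ and $|t_k|\le\sqrt3$. First order perturbations of $f$ lie in the real space $W$ of the sequences

$$u(k)=\sum_{j\in J}(z_j+w_jt_k)\,e^{i\omega_jk},\qquad z_{-j}=\bar z_j,\quad w_{-j}=\bar w_j .$$

We identify $u$ with $(z,w)$ and put $\|u\|^2:=\|z\|^2+\|w\|^2$. Then $\dim W=4M$, and $u(k)=\langle u,\mathbf v_k\rangle$ with vectors $\mathbf v_k\in W$ satisfying

$$\langle\mathbf v_k,\mathbf v_{k'}\rangle=2M(1+t_kt_{k'})\,r(k-k'). \tag{2.1}$$

A triple in $J^3$ is called *proper* if no two of its entries are opposite.

**Lemma 2.1** *The following properties are likely.*

(i) *The $\omega_j$, $j\in J$, have mutual distances at least $5\ell^2/N$ modulo $2\pi$.*

(ii) *$|r(k)|\le3\sqrt{\ell/M}$ for $1\le|k|\le2N$.*

(iii) *For all $u\in W$ and all $T\subset\{-N,\dots,N\}$,*
$$\sum_{k\in T}u(k)^2\le C_0\,(M+\ell^4|T|)\,\|u\|^2,$$
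*where $C_0$ is an absolute constant.*

(iv) *Each arc of length $2\pi/n$ contains $\omega_{j_1}+\omega_{j_2}+\omega_{j_3}$ for at most $C(M^3/n+\ell^3)$ proper triples.*

(v) *$\big|\|\rho\|-1\big|\le1/\ell$, $\ \max_j|\rho_j|^2\le\ell/M$, and $\sum_j|\rho_j|^{-2}\le M^2\ell^2$.*

*Proof.* 1. Properties (i)–(iv) depend only on the set $\{\omega_j:j\in J\}$. We may therefore take $\omega_1,\dots,\omega_M$ uniform on the whole circle. Property (i) fails with probability at most $CM^2\ell^2/N$. Property (ii) follows from Hoeffding's inequality and a union bound.

2. We use the restricted isometry theorem for bounded orthonormal systems [12, Theorem 12.31]. It implies that, with probability at least $1-1/n$, every matrix $(e^{ik\omega_j})_{k\in T,\,1\le j\le M}$ with $|T|\le cM/\ell^4$ has squared norm at most $2M$. Split a general $T$ into at most $1+C\ell^4|T|/M$ such sets. Applying the bound to $z$ and to $w$ gives (iii).

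3. Let $R$ count the proper triples whose sum lies in a fixed arc. Each proper triple defines a nonzero integer linear form in $\omega_1,\dots,\omega_M$, in which none of its variables cancels. In an $m$-tuple of such forms, select a maximal linearly independent subfamily, say of size $d$. Its values are independent and uniform modulo $2\pi$. Each remaining triple uses only variables of this subfamily, which leaves at most $(6m)^3$ choices. Hence

$$\mathbb E R^m\le\sum_{d=0}^m\binom md\Big(\frac{8M^3}{n}\Big)^d(6m)^{3(m-d)}=\Big(\frac{8M^3}n+(6m)^3\Big)^m .$$

Markov's inequality and a union bound over $n$ arcs give (iv).

4. The variables $X_j:=2M|\rho_j|^2$, $1\le j\le M$, are independent and exponential with mean one. This gives the first two bounds in (v). With probability at least $1-1/\ell$, all $X_j$ exceed $1/(M\ell)$. Since $\mathbb E[X_j^{-1};X_j>1/(M\ell)]\le C\ell$, Markov's inequality gives the third bound. ■

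**Lemma 2.2** *It is likely that, for all $u=(z,w)\in W$,*

$$\frac1n\sum_ku(k)^2=(1+o(1))\,\|u\|^2, \tag{2.2}$$

$$\frac1n\sum_k\big(f(k)^2-1\big)u(k)^2=2\langle z,\rho\rangle^2+2\langle w,\rho\rangle^2+o(1)\,\|u\|^2. \tag{2.3}$$

*Proof.* 1. A nontrivial integer combination $\Omega$ of $\omega_1,\dots,\omega_M$ has density at most $1/\pi$ modulo $2\pi$. By Parseval's identity,

$$\mathbb E\,\Big|\frac1n\sum_kt_k^\nu\,e^{ik\Omega}\Big|^2\le\frac Cn\qquad(\nu=0,1,2). \tag{2.4}$$

Expand the left side of (2.2). The pairs of opposite indices contribute $\|u\|^2$. The other pairs form a quadratic form whose squared Frobenius norm has expectation at most $CM^2/n\le C\ell^{-32}$. This proves (2.2).

2. Expand $n^{-1}\sum f(k)^2u(k)^2$ over quadruples $(j_1,j_2,j,j')$, where $j_1,j_2$ belong to the two factors $f$. The quadruples consisting of two opposite pairs contribute

$$\|\rho\|^2\|u\|^2+2\langle z,\rho\rangle^2+2\langle w,\rho\rangle^2+O\big(\max_j|\rho_j|^2\big)\|u\|^2 .$$

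The last term corrects for the overlaps of the three pairings.

For all other quadruples, (2.4) applies. Fix $j,j'$. The products $\rho_{j_1}\rho_{j_2}$ with $j_2\ne-j_1$ are orthogonal for different unordered pairs and have second moments $O(M^{-2})$. The terms with $j_2=-j_1$ share the frequency $\omega_j+\omega_{j'}$, and their coefficients add up to $\|\rho\|^2$. Thus every entry of the remaining quadratic form has second moment at most $C/n$. We conclude as in step 1, using Lemma 2.1(v). ■

We call the frequencies *regular* if they satisfy Lemma 2.1(i)–(iv) and (2.2). From here to the end of Section 4, expectations are taken over $\mathbf a$, for fixed regular frequencies.

A real function $h$ is called *oscillating* if $|h|\le C$ and $|\mathbb E\,h(Z)|\le Ce^{-B^2/4}$ for every Gaussian $Z$ with arbitrary mean and with variance in $[\frac12,1]$. For a random symmetric matrix we write $\|X\|_m:=(\mathbb E\operatorname{tr}|X|^m)^{1/m}$.

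**Lemma 2.3** *Let $h$ be oscillating and $\xi_k:=h(f(k))$. Let $A_k$ be real symmetric matrices, independent of $\mathbf a$, whose order and norm are at most $n$. Then*

$$\Big\|\sum_k\xi_kA_k\Big\|_m\le Cm\,\Big(\Big\|\Big(\sum_k\xi_k^2A_k^2\Big)^{1/2}\Big\|_m+1\Big).$$

*Proof.* 1. We use the following case of Pisier's theorem [11]. Let $m$ be even, and let $X_k$ be finitely many bounded symmetric matrix functions on a finite measure space. Suppose that $\int\operatorname{tr}(X_{k_1}\cdots X_{k_m})=0$ whenever $k_1,\dots,k_m$ are distinct. Then $\|\sum X_k\|_m\le Cm\,\|(\sum X_k^2)^{1/2}\|_m$, where the norms are formed with $\int\operatorname{tr}$.

2. Let $U$ be a set of $m$ sample indices. By Lemma 2.1(ii) and Gershgorin's theorem, the covariance matrix of $(f(k))_{k\in U}$ is at least $\frac12I$. So each of these samples has conditional variance in $[\frac12,1]$, given the others. Therefore $b_U:=\mathbb E\prod_{k\in U}\xi_k$ satisfies $|b_U|\le C^mn^{-25\ell}$.

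3. We cancel these biases by a device similar to that of [13]. For each $U$, adjoin to the probability space an atom of mass $|b_U|$. On this atom, let $\xi_k=0$ for $k\notin U$, and let the $\xi_k$ with $k\in U$ be signs whose product is $-\operatorname{sgn}b_U$. Every product of $m$ distinct $\xi_k$ now has integral zero, so step 1 applies to $X_k=\xi_kA_k$.

The atoms can only increase the left side. To the $m$-th power of the norm on the right they add at most

$$n^m\cdot C^mn^{-25\ell}\cdot n\,(mn^2)^{m/2}\le1 .\qquad■$$

## 3. Localization of the frequencies

This part of the method uses only the signs. Put $\sigma:=N/\ell$ and $d_k:=(\sqrt{2\pi}\,\sigma)^{-1}e^{-k^2/(2\sigma^2)}$. Then $\sum d_k\le2$ and $\sum d_k^2\le C\ell/n$. Poisson summation gives

$$D(\theta):=\sum_kd_ke^{ik\theta}=e^{-\sigma^2\theta^2/2}+O\big(e^{-\ell^2/2}\big)\qquad(|\theta|\le\pi). \tag{3.1}$$

Define

$$Y(\theta):=\sqrt{\pi/2}\,\sum_kd_k\,(\operatorname{sgn}y_k)\,e^{-ik\theta},\qquad\beta_0:=\frac1{M\ell^7}.$$

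The next lemma is a uniform version of Bussgang's linearization [14] for a single realization of $f$.

**Lemma 3.1** *It is likely that, with a real number $\gamma_0=1+o(1)$,*

$$Y(\theta)=\gamma_0\sum_{j\in J}\rho_j\,D(\omega_j-\theta)+O(\beta_0)\qquad\text{for all }\theta .$$

*Proof.* 1. Write $\sqrt{\pi/2}\,\operatorname{sgn}=\psi+h$, where

$$\psi(y):=\sqrt{2/\pi}\int_0^B\frac{\sin\xi y}{\xi}\,d\xi .$$

The function $h$ is bounded, and $\mathbb E\,h(Z)=\sqrt{2/\pi}\int_B^\infty\xi^{-1}\,\mathbb E\sin(\xi Z)\,d\xi$ for Gaussian $Z$. Hence $h$ is oscillating. The Hermite expansion of the odd function $\psi$ reads

$$\psi(y)=\alpha_1y+\alpha_3(y^3-3y)+\psi_5(y).$$

Here $\alpha_1=1+o(1)$ and $|\alpha_3|\le1$. The remainder $\psi_5$ has no Hermite components of degree below five, and $|\psi_5^{(5)}|\le B^5$. Moreover,

$$f^3-3f=3(\|\rho\|^2-1)f-3\sum_{j\in J}|\rho_j|^2\rho_je^{i\omega_jx}+f_3,$$

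where $f_3$ collects the proper triples. We put $\gamma_0:=\alpha_1+3\alpha_3(\|\rho\|^2-1)$. By (3.1) and Lemma 2.1(i), (v), the middle sum contributes $O((\ell/M)^{3/2})=o(\beta_0)$ to $Y$.

It remains to bound the windowed transforms $Y_h,Y_3,Y_5$ of $h(f)$, $f_3$ and $\psi_5(f)$. We first fix $\theta$.

2. Apply Lemma 2.3 to the scalars $nd_k\cos k\theta$ and $nd_k\sin k\theta$. This gives $\|Y_h(\theta)\|_m\le C\ell^{3/2}n^{-1/2}$.

3. The monomials $\rho_{j_1}\rho_{j_2}\rho_{j_3}$ of different unordered proper triples are orthogonal. By Lemma 2.1(iv) and (3.1),

$$\mathbb E|Y_3(\theta)|^2\le\frac C{M^3}\sum_{\text{proper}}|D(\omega_{j_1}+\omega_{j_2}+\omega_{j_3}-\theta)|^2\le C\ell\Big(\frac1n+\frac{\ell^3}{M^3}\Big).$$

Cubic polynomials in Gaussian variables satisfy $\|\cdot\|_m\le Cm^{3/2}\|\cdot\|_2$ by hypercontractivity [15, Chapter 5]. Thus $\|Y_3(\theta)\|_m\le C(\ell^2n^{-1/2}+\ell^{7/2}M^{-3/2})$.

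4. For smooth Hilbert space valued functions $G(\mathbf a)$, the Gaussian Poincaré inequality of Maurey and Pisier [16] gives

$$\|G-\mathbb EG\|_{L^m}\le C\sqrt m\;\big\|\,\|\nabla G\|_{\rm HS}\big\|_{L^m}.$$

The derivatives of $Y_5(\theta)$ with respect to $\mathbf a$ of orders $0,\dots,4$ have mean zero. Furthermore,

$$\|\nabla^5Y_5(\theta)\|_{\rm HS}^2\le B^{10}\sum_{k,k'}d_kd_{k'}|r(k-k')|^5\le CB^{10}\Big(\frac\ell n+\Big(\frac\ell M\Big)^{5/2}\Big).$$

Five applications of the inequality yield $\|Y_5(\theta)\|_m\le C(\ell^8n^{-1/2}+\ell^{35/4}M^{-5/4})$.

5. By (1.3), the bounds in steps 2–4 are all $o(\beta_0)$. So each of the three values exceeds $\beta_0$ in modulus with probability at most $n^{-4}$. The maximum modulus of a trigonometric polynomial of degree $N$ is at most twice its maximum modulus on a grid of $Cn$ points. A union bound finishes the proof. ■

**Algorithm 3.2 (Localization)**

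*Input:* $y_k$ for $|k|\le N$.

1. Evaluate $Y$ on the grid $(\pi/N)\mathbb Z\cap[0,\pi]$ by FFT. Set $\beta:=\ell^{-7}\max|Y|^2$, with the maximum taken over the grid.
2. Keep the grid points with $|Y|>\ell\beta$. Divide them into groups at the gaps longer than $2\ell/\sigma$.
3. In the $j$-th group, choose a point $\theta_j$ where $|Y|$ is largest. Set
$$\omega_j^0:=\theta_j+\frac1{2\sigma}\log\frac{|Y(\theta_j+1/\sigma)|}{|Y(\theta_j-1/\sigma)|},\qquad\rho_j^0:=Y(\omega_j^0),\qquad\vartheta_j:=\frac{\ell^2\beta}{|\rho_j^0|}.$$

*Output:* the number of groups, and $\omega_j^0,\rho_j^0,\vartheta_j$. These are extended to negative $j$ as in (1.1), with $\vartheta_{-j}:=\vartheta_j$.

**Corollary 3.3** *It is likely that there are exactly $M$ groups and that, after relabeling,*

$$\rho_j^0=(1+o(1))\rho_j,\qquad N|\omega_j^0-\omega_j|\le\vartheta_j,\qquad\|\vartheta\|\le C\ell^{-3}.$$

*Proof.* By Lemma 3.1, (3.1) and Lemma 2.1(i), we have

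$$Y(\theta)=\gamma_0\rho_j\,e^{-\sigma^2(\theta-\omega_j)^2/2}+O(\beta_0)\qquad(|\theta-\omega_j|\le\ell/\sigma), \tag{3.2}$$

and $Y=O(\beta_0)$ outside these intervals. Lemma 2.1(v) gives $c/M\le\max|\rho_j|^2\le\ell/M$ and $|\rho_j|\ge\ell^6\beta_0$. Hence $c\beta_0\le\beta\le C\ell\beta_0$.

The threshold $\ell\beta$ thus lies above the error term and below all peaks. The intervals in (3.2) are at least $3\ell/\sigma$ apart. So the groups correspond to the positive frequencies, and $|\theta_j-\omega_j|\le1/\sigma$.

The formula for $\omega_j^0$ is exact for the main term of (3.2). Consequently $N|\omega_j^0-\omega_j|\le C\ell\beta_0/|\rho_j|$, and the first two assertions follow. Finally, $\|\vartheta\|\le C\ell^2\beta\cdot M\ell\le C\ell^{-3}$. ■

## 4. Refinement based on linear programming

The set of thresholds is $\mathcal T:=\{0\}$ for sign data and $\mathcal T:=\Delta\mathbb Z$ for rounded data. Put

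$$\tau:=\Delta M\ell^6/n .$$

Let $s_k:=1$ if $f(k)\in\mathcal T+(-\tau,0)$, let $s_k:=-1$ if $f(k)\in\mathcal T+(0,\tau)$, and let $s_k:=0$ otherwise. A perturbation $u$ with $s_ku(k)>\tau$ changes the $k$-th datum.

The perturbations $f(x)$ and $xf(x)$ vanish wherever $f$ does, so they must be excluded for sign data. In that case we call $u=(z,w)\in W$ *admissible* if

$$\langle z,\rho\rangle^2+\langle w,\rho\rangle^2\le\tfrac14\|u\|^2 .$$

For rounded data, every $u\in W$ is admissible.

**Theorem 4.1** *It is likely that all admissible $u$ satisfy*

$$\max_ks_k\,u(k)\ge c\,\ell^{-2}\,\|u\| .$$

*Proof.* 1. Let $\chi$ be the indicator function of $\mathcal T+(-\tau,\tau)$, and let $S:=\{k:s_k\ne0\}$. For sign data, put $p:=2\tau/\sqrt{2\pi}$ and $d\nu:=d\xi/(2\pi)$. For rounded data, put $p:=2\tau/\Delta$, and let $\nu$ have mass $1/\Delta$ at each point of $(2\pi/\Delta)\mathbb Z$. In both cases $\mu:=pn$ is of the order $M\ell^6$.

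We split $\chi=\phi+h$, where

$$\phi(y):=\int_{|\xi|\le B}\frac{2\sin\tau\xi}{\xi}\,e^{i\xi y}\,d\nu(\xi).$$

Then $|\phi|\le CBp\le1$. For Gaussian $Z$ of variance at least $\frac12$, Parseval's identity gives $|\mathbb E\,h(Z)|\le2\tau\int_{|\xi|>B}e^{-\xi^2/4}d\nu$. So $h$ is oscillating.

2. Let $A_k:=\mathbf v_k\mathbf v_k^{\rm T}$ and $X:=\sum_kh(f(k))A_k$. We have $h^2\le2\chi+2\phi^2\le2h+CBp$. By (2.1) and (2.2),

$$0\preceq\sum_kh(f(k))^2A_k^2\preceq8M\sum_kh(f(k))^2A_k\preceq16M\,X+CM\ell\mu\,I .$$

Since $(4M)^{1/m}\le C$, Lemma 2.3 yields

$$\|X\|_m\le C\ell\Big(\sqrt{M(\|X\|_m+\ell\mu)}+1\Big).$$

Solving this inequality gives $\|X\|_m\le C(\ell^2M+\ell^{3/2}\sqrt{M\mu})\le C\mu\ell^{-3/2}$. It is therefore likely that $X$ has spectral norm $o(\mu)$.

3. Expand the even function $\phi$ as $\alpha_0+\alpha_2(y^2-1)+\phi_4(y)$, where $\phi_4$ has no Hermite components of degree below four. Then

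$$|\mathbb E\,\phi_4(f(k))\,\phi_4(f(k'))|\le C(Bp)^2\,r(k-k')^4 .$$

With (2.1) and Lemma 2.1(ii), we obtain

$$\mathbb E\,\Big\|\sum_k\phi_4(f(k))A_k\Big\|_F^2\le C(BpM)^2\sum_{k,k'}r(k-k')^6\le CB^2\mu^2\Big(\frac{M^2}n+\frac{\ell^3}M\Big)\le C\mu^2\ell^{-30}.$$

By Lemma 2.2 and step 2, it is likely that all $u\in W$ satisfy

$$\sum_{k\in S}u(k)^2=n\alpha_0\|u\|^2+2n\alpha_2\big(\langle z,\rho\rangle^2+\langle w,\rho\rangle^2\big)+o(\mu)\|u\|^2 .$$

The two coefficients are

$$\alpha_0=\int_{|\xi|\le B}\frac{2\sin\tau\xi}\xi\,e^{-\xi^2/2}\,d\nu,\qquad2\alpha_2=-\int_{|\xi|\le B}\frac{2\sin\tau\xi}\xi\,\xi^2e^{-\xi^2/2}\,d\nu .$$

For sign data, both $\alpha_0$ and $-2\alpha_2$ equal $(1+o(1))p$. For rounded data, $\Delta\le1$ implies $|\alpha_0-p|+2|\alpha_2|\le10^{-6}p$. In both cases,

$$\sum_{k\in S}u(k)^2\ge\frac\mu2\,\|u\|^2\qquad\text{for admissible }u. \tag{4.1}$$

We also obtain $\sum_{k\in S}A_k\preceq2\mu I$. Taking traces shows that $|S|\le4\mu$.

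4. A Gaussian variable with variance in $[\frac12,1]$ falls into $\mathcal T+(-\tau,\tau)$ with probability at most $Cp$. By the mean value theorem for its density, the probabilities of $\mathcal T+(-\tau,0)$ and $\mathcal T+(0,\tau)$ differ by at most $Cp\tau$. Conditioning on $f(k')$ gives $|\mathbb E\,s_ks_{k'}|\le Cp^2\tau$ for $k\ne k'$. Hence

$$\mathbb E\,\Big\|\sum_ks_k\mathbf v_k\Big\|^2\le CM(\mu+\mu^2\tau)\le C\mu^2\ell^{-6}.$$

So it is likely that

$$\Big|\sum_ks_ku(k)\Big|\le\mu\ell^{-5/2}\|u\|\qquad\text{for all }u\in W. \tag{4.2}$$

5. Let $u$ be admissible with $\|u\|=1$, and let $T:=\{k\in S:u(k)^2>2C_0\ell^4\}$. By Lemma 2.1(iii),

$$\sum_{k\in T}u(k)^2\le C_0M+\frac12\sum_{k\in T}u(k)^2 .$$

This sum is thus at most $2C_0M=o(\mu)$. On $S\setminus T$ we have $|u(k)|\le C\ell^2$, so (4.1) gives $\sum_{k\in S}|u(k)|\ge c\mu\ell^{-2}$. Together with (4.2), this yields

$$\sum_{k\in S}\max\{s_ku(k),0\}=\frac12\sum_{k\in S}\big(|u(k)|+s_ku(k)\big)\ge c\mu\ell^{-2}.$$

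Division by $|S|\le4\mu$ proves the assertion. ■

Let $I_k$ be the closure of the set of values that produce the datum $y_k$. We measure the inconsistency of a real sequence $g$ by

$$V(g):=\max_k\operatorname{dist}(g(k),I_k).$$

For parameters $P=(\rho^P,\omega^P)$ with the symmetries of (1.1), let $f_P$ be the corresponding sum. Its linearization at $P$, evaluated at $P'$, is

$$f_{P,P'}(x):=\sum_{j\in J}\Big(\rho_j^{P'}+i\rho_j^P\,(\omega_j^{P'}-\omega_j^P)\,x\Big)e^{i\omega_j^Px}.$$

We minimize $V$ by successive linear programs, as in nonlinear Chebyshev approximation [17].

**Algorithm 4.2 (Refinement)**

*Input:* $y_k$ for $|k|\le N$, the type of the data, and $\Delta$.

1. Run Algorithm 3.2 and set $P:=(\rho^0,\omega^0)$.
2. Let $\mathcal B$ be the set of all $P'$ with $N|\omega_j^{P'}-\omega_j^0|\le\vartheta_j$ for every $j$. For sign data, require also $\langle\rho^{P'},\rho^0\rangle=\|\rho^0\|^2$.
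3. Repeat $\lceil\log_2(n/\Delta)\rceil$ times: replace $P$ by a minimizer of $V(f_{P,P'})$ over $P'\in\mathcal B$.

*Output:* the number of frequencies, and $(\tilde\rho,\tilde\omega):=P$.

With $M$ groups, each minimization is a linear program with $3M+1$ real unknowns and $O(n)$ constraints.

**Theorem 4.3** *There are absolute constants $C,n_0$ with the following property. Consider the Gaussian model with $n\ge n_0$ and (1.3), and with sign data or rounded data of step $0<\Delta\le1$. With probability at least $1-C/\log n$, Algorithm 4.2 finds $M$, and its output satisfies*

$$e(\rho)\le C\,\frac{\Delta M\log^8n}{N},\qquad e(\omega)\le C\,\frac{\Delta M\log^8n}{N^2}.$$

*Proof.* 1. We work on the events of Lemma 2.1, Corollary 3.3 and Theorem 4.1. Put $\gamma:=1$ for rounded data, and $\gamma:=\|\rho^0\|^2/\langle\rho,\rho^0\rangle=1+o(1)$ for sign data. Then $P^*:=(\gamma\rho,\omega)$ belongs to $\mathcal B$, and $V(f_{P^*})=0$. Define

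$$E(P)^2:=\|\rho^P-\gamma\rho\|^2+N^2\sum_{j\in J}|\rho_j|^2(\omega_j^P-\omega_j)^2 .$$

Initially $E(P)\le1$.

2. For $P,P'\in\mathcal B$, the numbers $\delta_j:=N|\omega_j^{P'}-\omega_j^P|$ satisfy $\delta_j\le2\vartheta_j\le1$. Taylor's formula gives

$$\max_k|f_{P'}(k)-f_{P,P'}(k)|\le\sum_{j\in J}\Big(|\rho_j^{P'}-\rho_j^P|\,\delta_j+\tfrac12|\rho_j^P|\,\delta_j^2\Big).$$

We insert $|\rho_j^P|\le2|\rho_j|+|\rho_j^P-\gamma\rho_j|$ and use the Cauchy–Schwarz inequality with $\|\vartheta\|\le C\ell^{-3}$. The result is

$$\max_k|f_{P'}(k)-f_{P,P'}(k)|\le C\ell^{-3}\big(E(P)+E(P')\big). \tag{4.3}$$

3. Let $P'$ be the iterate following $P$. The functional $V$ is 1-Lipschitz in the maximum norm. By minimality and (4.3),

$$V(f_{P,P'})\le V(f_{P,P^*})\le C\ell^{-3}E(P).$$

Two more applications of (4.3) give

$$V(f_{P^*,P'})\le C\ell^{-3}\big(E(P)+E(P')\big). \tag{4.4}$$

4. The sequence $u:=f_{P^*,P'}-\gamma f$ lies in $W$. Its coordinates are

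$$z=\rho^{P'}-\gamma\rho,\qquad w_j=i\gamma N_1\rho_j\,(\omega_j^{P'}-\omega_j).$$

Thus $\|u\|\ge E(P')/2$. By symmetry, $\langle w,\rho\rangle=0$. For sign data we also have $\langle z,\rho\rangle=\langle z,\rho-\rho^0\rangle=o(\|z\|)$. So $u$ is admissible, and Theorem 4.1 gives

$$V(f_{P^*,P'})\ge\max_ks_ku(k)-\gamma\tau\ge c\ell^{-2}E(P')-2\tau .$$

Comparison with (4.4) shows that, for large $n$,

$$E(P')\le\tfrac12E(P)+C\ell^2\tau .$$

After the last step, $E(P)\le\Delta/n+C\ell^2\tau\le C\Delta M\ell^8/n$. By Lemma 2.1(i), the constraints in $\mathcal B$ preserve the order of the frequencies. For sign data, normalizing the coefficient vectors costs only a constant factor. ■

## 5. A fixed number of exponentials

Now let $M\ge1$ and the moduli $|\rho_j|>0$ be fixed and arbitrary. Write $\rho_j=|\rho_j|e^{i\varphi_j}$. Then $f(k)=F(\theta(k))$, where

$$F(\theta):=2\sum_{j=1}^M|\rho_j|\cos\theta_j,\qquad\theta(k):=(k\omega_j+\varphi_j)_{j=1}^M .$$

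A sum of the form (1.1) with at most $2M$ exponentials is called *consistent* if it produces the same data as $f$. Nothing is assumed about its separation or its coefficients. Put $\mathcal Z:=\{\theta:F(\theta)=0,\ \partial_1F(\theta)\ne0\}$.

**Lemma 5.1** *A real trigonometric polynomial $G$ in $M$ variables is a constant multiple of $F$ in each of the following cases.*

(i) *$G$ vanishes on $\mathcal Z$, and its spectrum is contained in that of $F$.*

(ii) *$GF\ge0$, and $G$ has at most $2M$ nonzero Fourier coefficients.*

*Proof.* 1. Let $G\ne0$. Since $F$ changes sign across $\mathcal Z$, the polynomial $G$ vanishes on $\mathcal Z$ in both cases. With $\zeta:=e^{i\theta_1}$, the function $\zeta F$ is quadratic in $\zeta$ and has a constant leading coefficient. For large $d$, divide $\zeta^dG$ by $\zeta F$. The remainder has degree at most one in $\zeta$.

On the nonempty open set where $|\sum_{j=2}^M|\rho_j|\cos\theta_j|<|\rho_1|$, the remainder has two distinct zeros $\zeta$. Hence it vanishes identically. Thus $G=FH$ with a real trigonometric polynomial $H$.

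2. The Newton polytopes satisfy $\mathcal N(G)=\mathcal N(F)+\mathcal N(H)$. Suppose that $H$ is not constant. Then $\mathcal N(H)$ contains two opposite nonzero points. So no point of the spectrum of $F$ is a vertex of $\mathcal N(G)$. This is impossible in case (i).

In case (ii), note that $\mathcal N(G)$ has at least as many vertices as $\mathcal N(F)$, namely $2M$. These vertices exhaust the spectrum of $G$. The spectra of $F$ and $G$ are therefore disjoint, and $\int GF=0$. Since $GF\ge0$, we get $G=0$, a contradiction. ■

**Lemma 5.2** *Let $\omega_1,\dots,\omega_M,2\pi$ be rationally independent, and consider sign data. For large $N$, every consistent sum has exactly $2M$ exponentials. Moreover, $e(\rho)+Ne(\omega)\to0$ uniformly over all consistent sums.*

*Proof.* 1. Take consistent sums $g_N$ along any sequence $N\to\infty$, scaled so that $\max_k|g_N(k)|=1$. It suffices to prove the assertions along a subsequence.

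We may assume that the number of frequencies of $g_N$ is constant. We may also assume that each difference of two of them, reduced modulo $2\pi$ and multiplied by $N$, either converges or tends to infinity in modulus. This divides the frequencies into clusters $\{\eta_\nu+\lambda_{\nu,i}/N\}_i$ with convergent $\lambda_{\nu,i}$.

In each cluster, use as a basis $e^{i\eta_\nu k}$ times the divided differences of $\lambda\mapsto e^{i\lambda k/N}$ at the points $\lambda_{\nu,i}$. As functions of $k/N\in[-1,1]$, these divided differences converge uniformly to linearly independent functions. The Gram matrix of the whole basis with respect to $n^{-1}\sum_k$ therefore tends to a positive definite block diagonal matrix. So the coordinates of $g_N$ are bounded. Along a subsequence,

$$g_N(k)=\sum_\nu G_\nu(k/N)\,e^{i\eta_\nu k}+o(1)$$

uniformly in $k$, with smooth functions $G_\nu$ that are not all zero. In particular,

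$$\liminf\frac1n\sum_k|g_N(k)|\ge\lim\frac1n\sum_kg_N(k)^2>0. \tag{5.1}$$

2. By a diagonal argument, we may assume the same alternative for all differences $\eta_\nu-\mathbf m\cdot\omega$ with $\mathbf m\in\mathbb Z^M$. For each $\nu$, convergence occurs for at most one $\mathbf m=\mathbf m_\nu$. If it does, we take $\eta_\nu=\mathbf m_\nu\cdot\omega$ and adjust $G_\nu$ accordingly. Summing over these $\nu$ only, define

$$G(t,\theta):=\sum_\nu G_\nu(t)\,e^{i\mathbf m_\nu\cdot(\theta-\varphi)}.$$

With the normalized Lebesgue measure in $(t,\theta)$, we have

$$\frac1n\sum_kg_N(k)\,\Psi(k/N,\theta(k))\longrightarrow\int G\,\Psi .$$

This is immediate for $\Psi=\psi(t)e^{i\mathbf m\cdot\theta}$ with smooth $\psi$. By $|g_N|\le1$ and Weyl's equidistribution theorem, it extends to all Riemann integrable $\Psi$.

Hence $G$ is real. Since $g_N(k)f(k)\ge0$, we have $GF\ge0$. The choice $\Psi=\operatorname{sgn}F$ and (5.1) show that $G\ne0$.

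3. Lemma 5.1(ii) gives $G(t,\theta)=\Lambda(t)F(\theta)$ with $\Lambda\ge0$ and $\Lambda\not\equiv0$. So there are $2M$ clusters, each consisting of a single frequency $\tilde\omega_j$. Let $\hat\rho_j$ and $\delta_j$ be the limits of its coefficient and of $N(\tilde\omega_j-\omega_j)$. Then $\hat\rho_je^{i\delta_jt}=\Lambda(t)\rho_j$ on $[-1,1]$. This forces $\delta_j=0$, and $\Lambda$ is a positive constant. ■

**Theorem 5.3** *Fix $M\ge1$ and the moduli $|\rho_j|>0$. For $1\le j\le M$, let $\omega_j\in(0,\pi)$ and $\varphi_j\in(0,2\pi)$ be independent and uniform. Consider sign data, or rounded data with $0<\Delta<\sum_{j\in J}|\rho_j|$. Let $R_N$ be the supremum of $e(\rho)+Ne(\omega)$ over all consistent sums, with $R_N:=\infty$ if one of them has fewer than $2M$ exponentials. Then*

$$\limsup_{N\to\infty}\ \mathbb P\big(R_N>\lambda/N\big)\le K/\lambda\qquad(\lambda>0),$$

*where $K$ depends only on the moduli and on $\Delta$.*

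*Proof.* In this proof, constants may depend on the moduli and on $\Delta$.

1. With $\theta_{-j}:=-\theta_j$, consider the finite-dimensional real space of the functions

$$U(t,\theta)=\sum_{j\in J}\big(z_j+i|\rho_j|\delta_jt\big)e^{i\theta_j},$$

where $z_{-j}=\bar z_j$, $\delta_{-j}=-\delta_j\in\mathbb R$, and $\sum_j|\rho_j|z_j=0$. Each $U(t,\cdot)$ is orthogonal to $F$. By Lemma 5.1(i), no nonzero $U$ vanishes on $(-1,1)\times\mathcal Z$.

By compactness of the unit sphere, there are finitely many open boxes $O_i$, centered in $(-1,1)\times\mathcal Z$, with the following property. Every $U\ne0$ has constant sign and satisfies $|U|\ge c\|U\|$ on at least one $O_i$.

2. For each $i$ and each sign, count the indices $k$ with

$$(k/N,\theta(k))\in O_i,\qquad0<\pm f(k)<\lambda/N .$$

If the frequencies are uniform on the whole circle, the points $\theta(k)$ are uniform and pairwise independent. For large $N$, the count then has mean at least $c\lambda$ and variance at most its mean. So it vanishes with probability at most $C/\lambda$. Restricting the frequencies to $(0,\pi)$ multiplies this bound by at most $2^M$. Assume from now on that all these counts are positive.

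3. Let $g$ have the same signs as $f$. The hypothesis of Lemma 5.2 holds almost surely. For large $N$, we can therefore scale $g$ by a positive factor so that $\tilde\rho-\rho\perp\rho$. Put $z_j:=(\tilde\rho_j-\rho_j)e^{-i\varphi_j}$ and $\delta_j:=N(\tilde\omega_j-\omega_j)$. Then $\|U\|\to0$ uniformly in $g$, and

$$g(k)=f(k)+U(k/N,\theta(k))+O(\|U\|^2).$$

Choose a box from step 1. In it, choose a sample from step 2 whose sign is opposite to that of $U$. Since $g(k)$ and $f(k)$ have the same sign, $c\|U\|\le\lambda/N+C\|U\|^2$. Hence $\|U\|\le C\lambda/N$, outside an event whose probability tends to zero. After rescaling $\lambda$, this proves the theorem for sign data.

4. For rounded data, a consistent sum has the form $\gamma g$, with $\gamma>0$ and $g$ as in step 3. Thus $\max_k|g(k)-f(k)|\le C\lambda/N$. The level set $F=\Delta$ has a regular point on the diagonal $\theta_1=\dots=\theta_M$. As in step 2, with probability at least $1-C/\lambda$ there are samples of $f$ within $\lambda/N$ of $\Delta$ on both sides. Consistency at these two samples gives $|\gamma-1|\le C\lambda/N$. ■

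## 6. Lower bounds

We count the possible data vectors, as is done for linear measurements in [3, 6]. For the frequencies we need the following consequence of the theorem of Barone and Basu [18]. On the product of $M$ unit circles in $\mathbb R^{2M}$, a family of $K\ge M$ polynomials of degree at most $N$, where $N\ge4$, realizes at most $(CNK/M)^M$ sign patterns.

**Theorem 6.1** *Consider the Gaussian model with $N\ge4$ and $1\le M\le\sqrt n$. Put $\kappa:=1$ for sign data, and $\kappa:=\sqrt{\min\{M,\log n\}}$ for rounded data with $0<\Delta\le1$. There is an absolute constant $c>0$ such that, for every estimator, even one that knows $M$, each of the inequalities*

$$e(\rho)\ge c\,\frac{\Delta M}{\kappa N},\qquad e(\omega)\ge c\,\frac{\Delta M}{\kappa N^2}$$

*holds with probability at least $1/2$.*

*Proof.* 1. We may assume that the estimator is deterministic. For rounded data, the event $\mathcal A:=\{\max_k|f(k)|\le C\kappa\}$ has probability at least $3/4$. This follows from the Gaussian tail bound and from $|f|\le\sqrt{2M}\,\|\rho\|$. For sign data, let $\mathcal A$ be the sure event. On $\mathcal A$, the data are determined by the signs of at most $K:=\lceil Cn\kappa/\Delta\rceil$ fixed expressions $f(k)-y$ with $y\in\mathcal T$.

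2. Condition on the frequencies. For rounded data, these expressions are affine in $d:=2M$ real variables, so they realize at most $(CK/d)^d$ sign patterns. The vector $\rho$ lies in a given ball of radius $\varepsilon$ with probability at most $(C\varepsilon)^d$. For sign data, the same two bounds hold on the unit sphere, with $d:=2M-1$. Therefore

$$\mathbb P\big(\mathcal A,\ e(\rho)\le\varepsilon\big)\le(CK\varepsilon/d)^d .$$

This is at most $1/4$ for $\varepsilon=cM/K$.

3. Now condition on the coefficients. The expressions $f(k)-y$ are polynomials of degree at most $N$ in the variables $\cos\omega_j,\sin\omega_j$. We add the at most $n$ polynomials $\cos\omega_j-\cos\omega_{j'}$. The enlarged family has at most $(CNK/M)^M$ sign patterns.

On $\mathcal A$, each pattern determines both the estimate and the order of the frequencies. The condition $e(\omega)\le\varepsilon$ then confines $(\omega_1,\dots,\omega_M)$ to an ellipsoid of volume at most $(C\varepsilon/\sqrt M)^M\prod_{j=1}^M|\rho_j|^{-1}$. Since $\mathbb E|\rho_j|^{-1}\le C\sqrt M$, we obtain

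$$\mathbb P\big(\mathcal A,\ e(\omega)\le\varepsilon\big)\le(CNK\varepsilon/M)^M .$$

This is at most $1/4$ for $\varepsilon=cM/(NK)$. ■

In the Gaussian model with (1.3), Theorems 4.3 and 6.1 determine the attainable accuracy up to logarithmic factors. It is $\Delta M/N$ for the coefficients and $\Delta M/N^2$ for the frequencies.

The results are asymptotic. The powers of $\log n$ have not been optimized, and (1.3) gives no guarantee at practical sample sizes. For growing $M$ outside the range (1.3), we prove no upper bound. For fixed $M$, Theorem 5.3 describes all consistent sums but does not provide a fast algorithm for finding one.
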